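# Robust combinatorial optimization with many overlapping budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study min max robust combinatorial optimization with non-negative costs, for uncertainty polytopes obtained by cutting the unit box with arbitrarily many budget constraints. Each constraint has 0-1 coefficients and a right-hand side of at least one. We ask which patterns of overlap allow the robust problem to be reduced to polynomially many nominal problems. We answer for every class of constraint matrices that is closed under deleting, permuting and duplicating rows and columns. The infimum of the achievable approximation ratios is always 1, 2 or $\infty$, and two families of forbidden submatrices decide which. Exact solution is possible if and only if the class has bounded rank. The lower bounds are unconditional for algorithms that access the feasible set through a nominal oracle. They also hold for polynomial-time algorithms for the shortest path problem, unless FPT = W[1]. For arbitrary positive budgets and upper bounds we obtain a second classification, in which the value 2 disappears.

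*Keywords:* robust optimization, combinatorial optimization, knapsack uncertainty, approximation algorithms, forbidden submatrices

## 1. Introduction

Budgeted uncertainty owes much of its success to a theorem of Bertsimas and Sim [1]: the robust problem can be solved by running an algorithm for the nominal problem a small number of times. Applications often call for several budgets, attached to regions, periods or terminals, and these budgets usually overlap.

Let $N=[n]$ and $S=[s]$, and let $\mathcal X\subseteq\{0,1\}^n$ be the feasible set of a nominal problem $CO$. Given $c,d,\overline\xi\in\mathbb Q^n_+$, a matrix $A\in\{0,1\}^{s\times n}$ and positive budgets $b\in\mathbb Q^s$, the robust problem is

$$\min_{x\in\mathcal X}F(x),\qquad F(x)=c^Tx+\max\Big\{\sum_{i\in N}d_i\xi_ix_i:\ A\xi\le b,\ 0\le\xi\le\overline\xi\Big\}.\tag{1}$$

We call an instance *budgeted* if $\overline\xi=\mathbf 1$ and $b\ge\mathbf 1$, as in the model of [1]. Polytopes with several such constraints were proposed by Minoux [3] for multistage problems. Poss [2] proved the following, in fact for arbitrary non-negative coefficients.

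**Theorem 1** ([2])**.** *Problem (1) can be solved by solving $O(s^sn^s)$ linear systems and $O(s^sn^s)$ nominal problems.*

He also showed that the problem becomes NP-hard for shortest paths when $s$ is part of the input. Elbassioni [4] gave an approximate version of Theorem 1, again exponential in $s$. Goerigk and Lendl [5] obtained hardness results for unboundedly many disjoint budgets. Oracle lower bounds for other uncertainty sets appear in [6].

These results leave open which systems with many budgets are tractable. The question matters because the application dictates the pattern of $A$, while only the numbers $b,c,d$ vary. For instance, Theorem 1 is exponential already for one cumulative budget per period. To our knowledge, no classification by the pattern of $A$ has been attempted.

We say that $A$ *contains* $A'$ if $A'$ is obtained from $A$ by deleting, permuting and duplicating rows and columns. A class $\mathcal A$ of 0-1 matrices is *closed* if it includes every matrix contained in one of its members. Three families of matrices play a special role.

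- $I_k$ is the identity matrix of order $k$.
- $T_k$ is the matrix of order $k$ whose entry $(j,i)$ is 1 if and only if $i\le j$.
- $W_{L,m}$ has rows $(t,j)$ and columns $(t,i,+)$ and $(t,i,-)$, for $t\in[L]$ and $i,j\in[m]$. We call $t$ the *level*. Row $(t,j)$ has ones in all columns of lower levels and zeros in all columns of higher levels. Within its own level, it has ones exactly in the columns $(t,i,+)$ with $i\le j$ and $(t,i,-)$ with $i\ge j$. We write $W_k=W_{k,k}$.

The last matrix describes time windows that share a period. Indeed, place $(t,i,+)$ at time $(t-1)m+i$ and $(t,i,-)$ at time $-(tm+1-i)$. Each row is then an interval containing 0.

In our lower bounds, an *oracle algorithm* knows all the data except $\mathcal X$. It may request a minimizer of $w^Tx$ over $\mathcal X$ for any $w\in\mathbb R^n$. It may be adaptive, randomized and computationally unbounded. It must succeed with probability at least $1/2$ for every $\mathcal X$ and every way of breaking ties. Lower bounds are asserted for infinitely many $n$.

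**Theorem 2.** *Let $\mathcal A$ be a closed class, fix $\epsilon\in(0,1)$, and consider the budgeted instances with $A\in\mathcal A$. Exactly one of the following cases occurs.*

*(a) The matrices of $\mathcal A$ have bounded rank. Then $n^{O(1)}$ nominal problems give an optimal solution.*

*(b) The rank is unbounded, and $I_k,W_k\notin\mathcal A$ for some $k$. Then $n^{O(1)}$ nominal problems give ratio $1+\epsilon$, but an optimal solution requires $2^{\Omega(n^{1/3})}$.*

*(c) $I_k\notin\mathcal A$ for some $k$, and $W_k\in\mathcal A$ for all $k$. Then $n^{O(1)}$ nominal problems give ratio $2+\epsilon$. For each fixed ratio in $(1,2)$, $n^{\Theta(\log n)}$ nominal problems are necessary and sufficient.*

*(d) $I_k\in\mathcal A$ for all $k$. Then every constant ratio requires $2^{\Omega(\sqrt n)}$ nominal problems.*

*Moreover, for the shortest path problem in series-parallel digraphs, exact solution is NP-hard in case (b), no polynomial-time algorithm has ratio $2-\epsilon$ in case (c) unless FPT = W[1], and every constant ratio is NP-hard in case (d).*

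Here are some examples, each standing for the closed class that it generates.

- Cumulative budgets over periods $1,\dots,t$, for all $t$, fall in case (b). Nested rows contain neither $I_2$ nor $W_2$.
- Budgets on arbitrary time windows containing a given period fall in case (c). The union of such windows is the union of two of them, which excludes $I_3$.
- Fix $f\ge2$ product families. For each tuple $(t_1,\dots,t_f)$, impose a joint budget on family 1 up to period $t_1$, family 2 up to period $t_2$, and so on. This excludes $I_{f+1}$ and falls in case (c). The threshold is 2 whatever the value of $f$.
- Disjoint regions and the Hose model discussed in [2] fall in case (d).

**Our contributions.** Section 2 gives the algorithms of Theorem 2, which also work with an approximate nominal solver. Their core is Lemma 2: if there is no large identity submatrix, then among sufficiently many rows one is fractionally covered by the others with weight $2+\epsilon$. Section 3 gives the lower bounds. Section 4 treats arbitrary positive budgets and upper bounds, where $T_k$ becomes an obstruction.

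We borrow several ideas. The largest identity and triangular submatrices are the *non-redundancy* and the *chain length* that govern code sparsification [7, 8], where weights are also grouped by magnitude. Those results sparsify one given weight vector, whereas we need a short list of supports that serves all dual vectors at once. Enumeration over logarithmically many scales is familiar from ordered optimization [9]. The factor 2 and the use of VC-dimension are reminiscent of domination in tournaments [10]. Lemma 3 uses the sampling argument of [11]. The shortest path hardness in case (d) is in the spirit of [5] and is included for completeness.

## 2. Budgets without a large identity matrix

Let $R_j\subseteq N$ be the support of row $j$, and let $\Delta=\max_jb_j/\min_jb_j$. We assume $n\ge2$.

**Theorem 3.** *Fix $k\ge2$ and $\epsilon>0$. Suppose that $A$ does not contain $I_k$ and that $CO$ has an $\alpha$-approximation algorithm for non-negative costs. For arbitrary $\overline\xi$ and $b>0$, problem (1) can be approximated within*

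*(i) $\alpha(2+\epsilon)$, using $(n\Delta)^{O(1)}$ calls to that algorithm;*

*(ii) $\alpha(1+\epsilon)$, using $(n\Delta)^{O(1)}$ calls, if $A$ does not contain $W_k$ either;*

*(iii) $\alpha(1+\epsilon)$, using $n^{O(\log 2\Delta)}$ calls.*

*The algorithms are deterministic. Their remaining work is polynomial in the input size and in these bounds. The hidden constants depend only on $k$ and $\epsilon$.*

Throughout the section, $\eta\in(0,1]$ is a small rational constant. We start from the dual expression of [2, proof of Theorem 3]:

$$F(x)=\min_{\theta\ge0}G(x,\theta),\qquad G(x,\theta)=b^T\theta+\sum_{i\in N}x_i\Big(c_i+\overline\xi_i\max\big(0,d_i-(A^T\theta)_i\big)\Big).$$

For fixed $\theta$, minimizing $G(\cdot,\theta)$ is a nominal problem with non-negative costs. We say that $\theta'\ge0$ *covers* $\theta\ge0$ if $A^T\theta'\ge A^T\theta$. In that case

$$G(x,\theta')\le G(x,\theta)+b^T\theta'-b^T\theta.\tag{2}$$

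For $\gamma\ge1$, a *$\gamma$-list* is a family $\mathcal K$ of subsets of $S$ with the following property: every $\theta\ge0$ is covered by some $\theta'$ that is supported on a member of $\mathcal K$ and satisfies $b^T\theta'\le\gamma\, b^T\theta$.

Write $D(x)=F(x)-c^Tx$, and let $\mathcal B$ consist of 0 and the numbers $2^pD(e_i)$ for $i\in N$ and $p=0,\dots,\lceil\log_2n\rceil$.

> **Algorithm 1:** Approximation algorithm for problem (1)
>
> **input:** a $\gamma$-list $\mathcal K$ whose members have at most $r$ rows, $r\ge1$
>
> **for each** $K\in\mathcal K$, $\beta\in\mathcal B$ and $z\in\mathbb Z_+^K$ with $\sum_jz_j\le r+2r/\eta$:
>
> - **let** $\theta_j=\eta\gamma\beta z_j/(2rb_j)$ for $j\in K$, and $\theta_j=0$ otherwise;
> - **find** an $\alpha$-approximate minimizer $x^\theta$ of $G(\cdot,\theta)$ over $\mathcal X$;
>
> **return:** the solution $x^\theta$ with smallest $F(x^\theta)$

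**Lemma 1.** *Algorithm 1 has ratio $\alpha\gamma(1+\eta)$ and makes at most $|\mathcal K||\mathcal B|(11/\eta)^r$ calls.*

*Proof.* The number of vectors $z$ is at most $\binom{2r+\lfloor2r/\eta\rfloor}{r}\le(11/\eta)^r$.

Let $x^*$ be optimal and let $F(x^*)=G(x^*,\theta^*)$, so that $b^T\theta^*\le D(x^*)$. Since $D$ is monotone and subadditive, some $\beta\in\mathcal B$ satisfies $D(x^*)\le\beta\le2D(x^*)$. Take the vector $\theta'$ that the list provides for $\theta^*$, and round each $b_j\theta'_j$ up to a multiple of $\eta\gamma\beta/(2r)$. (If $\beta=0$, then $\theta'=0$.)

The resulting vector $\theta$ is enumerated, covers $\theta^*$, and satisfies $b^T\theta\le\gamma b^T\theta^*+\eta\gamma D(x^*)$. By (2),
$$F(x^\theta)\le G(x^\theta,\theta)\le\alpha G(x^*,\theta)\le\alpha\gamma(1+\eta)F(x^*).\qquad\square$$

It remains to construct lists of polynomial length whose members have $O(\log2\Delta)$ rows. The absence of $I_k$ has two standard consequences.

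**(F1)** Every set of rows has a subset of fewer than $k$ rows with the same union. Indeed, in an inclusion-minimal such subset, each row has an item that lies in no other row of the subset.

**(F2)** The rows, viewed as subsets of $N$, have VC-dimension less than $k$, because a shattered set of $k$ items would give $I_k$. The same holds for the columns, viewed as subsets of $S$. By [12], there are at most $(n+1)^k$ distinct rows. Keeping the smallest budget among equal rows, we may assume $s\le(n+1)^k$.

We also use the theorem of Vapnik and Chervonenkis [13] in the following form. For each $\delta>0$ there is $q=q(k,\delta)$ such that, for any finite set system of VC-dimension less than $k$ and any probability distribution $p$ on its points, some sequence of $q$ points in the support of $p$ visits each set with a frequency within $\delta$ of its probability.

For a row $j$ and a set of rows $K$, define the fractional covering number
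$$\tau(j,K)=\min\{\mathbf 1^T\phi:\ \phi\ge0\text{ is supported on }K,\ (A^T\phi)_i\ge1\text{ for all }i\in R_j\},$$
with $\tau(j,K)=\infty$ if the program is infeasible. Fix an integer $m\ge k$. The next two lemmas hold with $\kappa=2$ for every matrix that does not contain $I_k$. They hold with $\kappa=1$ if the matrix does not contain $W_{1,m}$ either.

**Lemma 2.** *There is $r_0=r_0(k,m,\eta)$ such that every set $J$ of at least $r_0$ rows includes a row $j$ with $\tau(j,J\setminus\{j\})\le\kappa+\eta$.*

*Proof.* Suppose that $J$ has no such row. By linear programming duality, each $j\in J$ has a probability distribution $p_j$ on $R_j$ such that
$$p_j(R_{j'})<\frac1{\kappa+\eta}\le\frac1\kappa-\frac\eta6\qquad\text{for all }j'\in J\setminus\{j\}.$$
Let $q=q(k,\eta/6)$. By (F2), there are items $i_{j,1},\dots,i_{j,q}\in R_j$ such that every other row of $J$ includes fewer than $q/\kappa$ terms of this sequence.

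Colour each pair $j<j'$ in $J$ by the pair of sets
$$V=\{l\in[q]:i_{j,l}\in R_{j'}\},\qquad V'=\{l\in[q]:i_{j',l}\in R_j\}.$$
There are at most $4^q$ colours. If $r_0$ is large enough, Ramsey's theorem gives a set $J'$ of $m$ rows whose pairs all have the same colour $(V,V')$.

If some $l$ lies outside $V\cup V'$, then the rows $j\in J'$ and the items $i_{j,l}$ form $I_m$, which is excluded. Hence $V\cup V'=[q]$. For $\kappa=2$, this contradicts $|V|,|V'|<q/2$.

For $\kappa=1$, both $V$ and $V'$ are proper subsets of $[q]$. So there are $l^+\in V\setminus V'$ and $l^-\in V'\setminus V$. For $j,j'\in J'$, item $i_{j,l^+}$ lies in $R_{j'}$ if and only if $j\le j'$. Item $i_{j,l^-}$ lies in $R_{j'}$ if and only if $j\ge j'$. These rows and items form $W_{1,m}$, a contradiction. $\square$

In general, no bounded set of rows covers all the others this cheaply. A random set does so in expectation, which will be enough.

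**Lemma 3.** *There is $r_1=r_1(k,m,\eta)$ such that one can compute, in polynomial time, a distribution over sets $K$ of at most $r_1$ rows with $\mathbb E\,\tau(j,K)\le\kappa+2\eta$ for every row $j$.*

*Proof.* Let $B$ be given by (F1) for the set of all rows. Let $h=\lceil r_0k/\eta\rceil$ and $r_1=h+k$. We use only sets $K\supseteq B$, for which $\tau(j,K)\le k$. There are polynomially many of size at most $r_1$, so the best distribution can be computed by linear programming. By the minimax theorem, it suffices to find, for each distribution $\mu$ on the rows, one such set $K$ with $\mathbb E_{j\sim\mu}\tau(j,K)\le\kappa+2\eta$.

Draw $j_0,\dots,j_h$ independently from $\mu$. Call a position $a$ *exposed* if $\tau(j_a,\{j_{a'}:a'\ne a\})>\kappa+\eta$. Exposed positions carry distinct rows, so by Lemma 2 there are fewer than $r_0$ of them. By symmetry, position 0 is exposed with probability at most $r_0/(h+1)\le\eta/k$. Therefore
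$$\mathbb E\,\tau(j_0,B\cup\{j_1,\dots,j_h\})\le\kappa+\eta+k\cdot\eta/k.$$
Some outcome of $j_1,\dots,j_h$ gives the required set. $\square$

If the rows may depend on $\theta$, the factor $\kappa$ can be avoided.

**Lemma 4.** *There is $r_2=r_2(k,\eta)$ such that every $\theta\ge0$ is covered by a vector $\phi$ that is supported on at most $r_2$ rows and satisfies $\mathbf 1^T\phi\le(1+\eta)\mathbf 1^T\theta$.*

*Proof.* We may assume $\mathbf 1^T\theta=1$. By (F2), there is a distribution $\phi'$ on at most $q(k,\eta/k)$ rows with $(A^T\phi')_i\ge(A^T\theta)_i-\eta/k$ for all $i$. Apply (F1) to the support of $\theta$, and add $\eta/k$ to each of the rows obtained. This repairs every item with $(A^T\theta)_i>0$. $\square$

We now take the budgets into account. Let $\underline b_t=(1+\eta)^t\min_jb_j$, and split the rows into *groups*
$$S_t=\{j\in S:\underline b_t\le b_j<\underline b_{t+1}\},\qquad t=0,1,\dots$$
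We consider only the non-empty groups, of which there are $O(\log2\Delta)$. Let $g$ be the least positive integer with $(1+\eta)^{g-1}\ge k/\eta$. Let $C_t$ be the union of the rows in the groups of index at most $t-g$. By (F1), $C_t$ is the union of a set $B_t$ of fewer than $k$ of those rows, and
$$\sum_{j\in B_t}b_j\le\eta\,\underline b_t.\tag{3}$$
Finally, let $A_t$ be the submatrix with rows $S_t$ and columns $N\setminus C_t$.

**Proposition 1.** *Let $\mathcal E$ be a set of groups. Put $\kappa=1$ if no $A_t$ with $t\notin\mathcal E$ contains $W_{1,m}$, and $\kappa=2$ otherwise. One can compute a $\gamma$-list with $\gamma=(1+\eta)(\kappa+2\eta)+\eta$ that has $n^{O(1+|\mathcal E|)}$ members, each with $O(\log2\Delta)$ rows.*

*Proof.* For each $t\notin\mathcal E$, apply Lemma 3 to $A_t$ to get a random set $K_t\subseteq S_t$. Generate all these sets from one uniform number in $[0,1]$, by inverting their distribution functions. The number of possible tuples $(K_t)_{t\notin\mathcal E}$ is then at most the sum of the support sizes, which is $n^{O(1)}$.

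For $t\in\mathcal E$, let $K_t$ range over all subsets of $S_t$ with at most $r_2$ rows. The list consists of all resulting sets $\bigcup_t(K_t\cup B_t)$.

Consider $\theta\ge0$, and let $\theta^t$ be its restriction to $S_t$. We construct $\phi^t$, supported on $K_t$, that covers $\theta^t$ in the matrix $A_t$.

- For $t\in\mathcal E$, take $\phi^t$ and $K_t$ from Lemma 4 applied to $A_t$.
- For $t\notin\mathcal E$, let $\phi^t=\sum_{j\in S_t}\theta_j\phi_j$, where $\phi_j$ attains $\tau(j,K_t)$ in $A_t$.

In both cases, $\mathbb E\,\mathbf 1^T\phi^t\le(\kappa+2\eta)\mathbf 1^T\theta^t$. Add $\mathbf 1^T\theta^t$ to $\phi^t$ on each row of $B_t$. This takes care of the items of $C_t$, so the new vector covers $\theta^t$ in $A$. By (3), its expected cost with respect to $b$ is at most
$$\big((1+\eta)(\kappa+2\eta)+\eta\big)\,\underline b_t\,\mathbf 1^T\theta^t\le\gamma\,b^T\theta^t.$$
The sum of these vectors covers $\theta$, and for some tuple its cost is at most its expectation. $\square$

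**Lemma 5.** *For each $k$ there are integers $\ell$ and $m\ge k$ such that, if $A$ contains neither $I_k$ nor $W_k$, then fewer than $g\ell$ of the matrices $A_t$ contain $W_{1,m}$.*

*Proof.* Choose $\ell$ so that every 4-colouring of the pairs of $[\ell]$ has a monochromatic set of size $k$. Suppose that $g\ell$ matrices $A_t$ contain $W_{1,m}$. Among them, select $t_1<\dots<t_\ell$ that are congruent modulo $g$. Denote the rows of the copy in $A_{t_a}$ by $(a,j)$ and its columns by $(a,i,\pm)$.

For $a<a'$, row $(a,j)$ is a subset of $C_{t_{a'}}$. It therefore has zeros in all columns $(a',i,\pm)$. To control the opposite entries, colour $(j,i)\in[m]^2$ by the two entries of row $(a',j)$ in the columns $(a,i,+)$ and $(a,i,-)$.

Apply the bipartite Ramsey theorem to the $\binom\ell2$ pairs $a<a'$ in turn, shrinking the index sets each time. If $m$ is large enough in terms of $k$ and $\ell$, we obtain sets $J_a\subseteq[m]$ of size $k$ such that each colouring is constant on $J_{a'}\times J_a$. Restricting both $i$ and $j$ to $J_a$ turns the $a$-th copy into $W_{1,k}$.

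By the choice of $\ell$, there are $k$ values of $a$ whose pairs all have the same colour. If that colour is $(1,1)$, we have found $W_k$. Otherwise, the entry for some sign $\ast\in\{+,-\}$ is zero. Picking any $j_a\in J_a$, the rows $(a,j_a)$ and the columns $(a,j_a,\ast)$ then form $I_k$. $\square$

*Proof of Theorem 3.* Combine Proposition 1 with Lemma 1, for $\eta$ small enough. The factor $(11/\eta)^r$ is $(2\Delta)^{O(1)}$.

For (i), take $\mathcal E=\emptyset$. For (iii), let $\mathcal E$ consist of all groups. For (ii), take $m$ from Lemma 5 and let $\mathcal E$ consist of the groups for which $A_t$ contains $W_{1,m}$. These groups can be found by enumeration in polynomial time, and Lemma 5 gives $|\mathcal E|=O(1)$. $\square$

## 3. Lower bounds

All our lower bounds use $c=0$ and $\overline\xi=\mathbf 1$. A *gadget* consists of a matrix in $\mathcal A$ with non-zero columns $a_p$, indexed by a set $P$ of *types*, together with budgets $b$ and deviations $d_p$. Let $\overline b=\lceil\max_jb_j\rceil$. For $\Lambda\subseteq P$, define
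$$\Phi(\Lambda)=\max\Big\{\sum_{p\in\Lambda}d_pz_p:\ \sum_{p\in\Lambda}a_pz_p\le b,\ z\ge0\Big\}.$$

The items of our instances are copies of the types, so the constraint matrix stays in $\mathcal A$. If $x$ selects only items with types in $\Lambda$, then $F(x)\le\Phi(\Lambda)$. If $x$ selects at least $\overline b$ copies of each type in $\Lambda$, then $F(x)\ge\Phi(\Lambda)$, because every feasible $z$ has $z_p\le\overline b$.

**Lemma 6.** *Let $v\le v'$, and let $\mathcal Y$ be a non-empty family of non-empty sets $Y\subseteq P$ with $\Phi(Y)\le v$. Suppose that every $\Lambda$ with $\Phi(\Lambda)\le v'$ includes at most a fraction $\rho<1$ of the members of $\mathcal Y$. Take $(|P|+1)\overline b$ copies of each type. Then any oracle algorithm that finds a feasible solution of cost at most $v'$, whenever the optimum is at most $v$, makes at least $1/(2\rho)-1$ calls in the worst case.*

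*Proof.* The set $\mathcal X_0=\{x\in\{0,1\}^n:F(x)>v'\}$ is closed upwards. It is non-empty because $\rho<1$ forces $\Phi(P)>v'$. Let $x^Y$ select all copies of the types in $Y$. We use the feasible set $\mathcal X_0\cup\{x^Y\}$, where $Y$ is uniform in $\mathcal Y$. The algorithm must output $x^Y$.

Say that $w$ *reveals* $Y$ if $w^Tx^Y<\min_{x\in\mathcal X_0}w^Tx$. If $w$ does not reveal $Y$, the oracle returns a minimizer over $\mathcal X_0$ that depends only on $w$. We claim that each $w$ reveals at most a fraction $\rho$ of $\mathcal Y$.

Replace the negative entries of $w$ by zero. Since $\mathcal X_0$ is closed upwards, this raises the minimum over $\mathcal X_0$ by the sum of their absolute values. It raises $w^Tx^Y$ by no more than that. So we may assume $w\ge0$.

Let $\mu_p$ be the $\overline b$-th smallest weight among the copies of $p$, and put $\Lambda(\mu)=\{p:\mu_p\le\mu\}$. Suppose that $Y$ is revealed, and let $\mu=\max_{p\in Y}\mu_p$. Then $Y\subseteq\Lambda(\mu)$ and $w^Tx^Y\ge|P|\overline b\mu$.

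Let $x$ select the $\overline b$ lightest copies of each type in $\Lambda(\mu)$. Its weight is at most $|P|\overline b\mu$, so $x\notin\mathcal X_0$. Hence $\Phi(\Lambda(\mu))\le F(x)\le v'$. The sets $\Lambda(\mu)$ are nested, so the largest one with $\Phi\le v'$ includes every revealed $Y$. This proves the claim.

Fix the random bits of an algorithm that makes at most $Q$ calls, and run it with the answers for $\mathcal X_0$. Its queries reveal at most a fraction $Q\rho$ of $\mathcal Y$. For every other $Y$, the actual run is the same, and its output is correct for at most one $Y$. Taking $\Lambda\in\mathcal Y$ in the hypothesis gives $1/|\mathcal Y|\le\rho$. The success probability is therefore at most $(Q+1)\rho$. $\square$

For shortest paths we use the following construction. Suppose we are given *clauses*, each a list of non-empty subsets of $P$ called *options*. Represent an option by a directed path with $\overline b$ arcs of each of its types. Connect the options of a clause in parallel, and the clauses in series. A source-sink path chooses one option per clause, and its robust cost is $\Phi$ of the union of the chosen options.

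*Proof of Theorem 2.* The four cases are exhaustive. They are exclusive because $I_k$ and $W_k$ have unbounded rank.

A 0-1 matrix of rank $r$ has at most $2^r$ distinct rows, so Theorem 1 gives (a). In a budgeted instance we may replace $b_j$ by $\min(b_j,n)$, so that $\Delta\le n$. Theorem 3 then gives the algorithms in (b) and (c). We turn to the lower bounds, all of which use integer budgets.

**Case (d).** Take $I_k$ with unit budgets and deviations, so that $\Phi(\Lambda)=|\Lambda|$. We use only the weaker property
$$\overline b=1,\qquad|P|=k,\qquad|\Lambda|/2\le\Phi(\Lambda)\le|\Lambda|.\tag{4}$$
For a ratio $\gamma$, let $u=\lfloor k/(4\gamma)\rfloor$, and let $\mathcal Y$ consist of all sets of $u$ types. Put $v=u$ and $v'=\gamma u$. A set with $\Phi(\Lambda)\le v'$ has at most $k/2$ elements, so Lemma 6 applies with $\rho=2^{-u}$. As $n=k(k+1)$, the bound is $2^{\Omega(\sqrt n)}$.

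For shortest paths, take a set cover instance with $k$ sets, one per type. Create a clause for each element, whose options are the singletons $\{p\}$ such that set $p$ covers the element. By (4), a constant ratio for the robust problem gives a constant ratio for set cover, which is NP-hard to achieve [14].

**Case (b).** Let $M\in\mathcal A$ be non-singular of order $k$. Give each column $i$ two types, one in $P_0$ with deviation $d^0_i=k!\,(M^T\mathbf 1)_i$ and one in $P_1$ with deviation $d^0_i+1$. Let $b=M\mathbf 1$. For $\Lambda\subseteq P_1$ with incidence vector $\chi\in\{0,1\}^k$, we claim that
$$\Phi(P_0\cup\Lambda)=\mathbf 1^Td^0+|\Lambda|.\tag{5}$$
One unit of the best available type of each column attains this value. Conversely, the entries of $M^{-1}$ are at most $(k-1)!$ in absolute value, so $\theta=k!\,\mathbf 1+(M^T)^{-1}\chi$ is non-negative. It satisfies $M^T\theta=d^0+\chi$, so it is a feasible dual solution with the same value.

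Let $\mathcal Y$ consist of the sets $P_0\cup\Lambda$ with $|\Lambda|=\lfloor k/2\rfloor$, and let $v=v'$ be their common value. By (5), a set of value at most $v$ includes at most one of them. Lemma 6 applies with $\rho=1/\binom k{\lfloor k/2\rfloor}$ and $n=O(k^3)$.

For shortest paths we need $M$ to be explicit. By [15], every 0-1 matrix with sufficiently many distinct rows contains $I_k$, $T_k$, or the matrix obtained from $I_k$ by exchanging zeros and ones. Since $\mathcal A$ is closed and has unbounded rank, it includes one of these three families entirely. All three are non-singular for $k\ge2$. Use the set cover clauses on $P_1$, and add a clause whose only option is $P_0$. By (5), an optimal path gives a minimum cover.

**Case (c).** Let $\lambda=\lceil8/\epsilon\rceil$. Take $W_{L,m}$, with budget $\lambda^t$ for the rows of level $t$ and deviation $\lambda^{-t}$ for the types of level $t$. For $\sigma\in[m]^L$, let
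$$Y_\sigma=\{(t,\sigma_t,+),(t,\sigma_t,-):t\in[L]\}.$$
Row $(t,\sigma_t)$ includes both types of $Y_\sigma$ at level $t$. Hence $\Phi(Y_\sigma)\le L$.

Say that $\Lambda$ *splits* level $t$ if it includes types $(t,i,+)$ and $(t,i',-)$ with $i>i'$. No row of level $t$ includes both of these types. Suppose that $\Lambda$ includes some $Y_\sigma$ and splits $h$ levels. Put $z_p=(1-2/\lambda)\lambda^t$ on two splitting types at each split level $t$, and on one type of $\Lambda$ at each other level. The load of a row of level $t$ is at most
$$\Big(1-\frac2\lambda\Big)\Big(\lambda^t+2\sum_{t'<t}\lambda^{t'}\Big)\le\lambda^t\,\frac{(\lambda-2)(\lambda+1)}{\lambda(\lambda-1)}\le\lambda^t.$$
So $z$ is feasible and $\Phi(\Lambda)\ge(1-\epsilon/4)(L+h)$. In particular,
$$h\ge(1-\epsilon/4)L\quad\Longrightarrow\quad\Phi(\Lambda)>(2-\epsilon)L.\tag{6}$$

If $\Lambda$ includes both $Y_\sigma$ and $Y_{\sigma'}$, it splits every level where $\sigma$ and $\sigma'$ differ. Thus it includes at most $m^h$ of the $m^L$ sets $Y_\sigma$. By (6), Lemma 6 applies with $v=L$, $v'=(2-\epsilon)L$ and $\rho=m^{-\epsilon L/4}$. Choosing $m=2^L$ gives $n=2^{O(L)}$ and $1/\rho=2^{\epsilon L^2/4}=n^{\Omega(\log n)}$.

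For shortest paths we use a theorem of Lin [16]. Unless FPT = W[1], for no constant $\delta\in(0,1)$ and no computable $f$ does an algorithm with running time $f(L)m^{O(1)}$ distinguish $m$-vertex graphs having a clique of size $L$ from those whose cliques all have size less than $\delta L$.

Given a graph on $[m]$ with at least one edge, and $L\ge2$, create a clause for each pair of levels $t<t'$. Its options are the sets $\{(t,j,\pm),(t',j',\pm)\}$, over all ordered pairs $(j,j')$ of adjacent vertices. The network has $O(L^2m^2\lambda^L)$ arcs.

A clique of size $L$ gives a path of cost at most $L$. Conversely, the types of any path include some $Y_\sigma$. At each level that the path does not split, it uses a single vertex, and these vertices are pairwise adjacent. If all cliques have size less than $\epsilon L/4$, then (6) shows that every path costs more than $(2-\epsilon)L$. A polynomial-time algorithm with ratio $2-\epsilon$ would therefore distinguish the two cases. $\square$

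## 4. Arbitrary budgets

The polytopes of [2] allow arbitrary upper bounds and right-hand sides, so that $\Delta$ may be exponential. This changes the classification.

**Theorem 4.** *Let $\mathcal A$ be a closed class, fix $\epsilon>0$, and consider all instances of (1) with $A\in\mathcal A$.*

*(a) If the rank is bounded, then $n^{O(1)}$ nominal problems give an optimal solution.*

*(b) If the rank is unbounded and $I_k,T_k\notin\mathcal A$ for some $k$, then $n^{O(1)}$ nominal problems give ratio $1+\epsilon$. An optimal solution requires $2^{\Omega(n^{1/3})}$ nominal problems and is NP-hard to find for shortest paths.*

*(c) Otherwise, every constant ratio requires $2^{\Omega(\sqrt n)}$ nominal problems and is NP-hard for shortest paths.*

*Proof.* Statement (a) and the negative part of (b) are proved as in Theorem 2.

For the algorithm in (b), sort the rows by non-decreasing budget. Call a row *fresh* if it has an item that lies in no earlier row, and pick one such item for each fresh row. These rows and items form a triangular matrix with unit diagonal. Colour each pair of fresh rows by the corresponding entry below the diagonal. A monochromatic set of size $k$ would give $I_k$ or $T_k$, so by Ramsey's theorem there are fewer than $4^k$ fresh rows.

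The set $C_t$ is the union of the fresh rows in the groups of index at most $t-g$. We may therefore choose every $B_t$ among the fresh rows. Moreover, if $A_t\ne0$, then one of the groups $t-g+1,\dots,t$ has a fresh row. So at most $g4^k$ matrices $A_t$ are non-zero.

In the proof of Proposition 1, let $\mathcal E$ consist of these groups, and take $K_t=\emptyset$ and $\phi^t=0$ for all others. We obtain a $(1+O(\eta))$-list with $n^{O(1)}$ members, each with $O(1)$ rows. Lemma 1 concludes.

In case (c), $\mathcal A$ includes every $I_k$ or every $T_k$. The first possibility is case (d) of Theorem 2. For $T_k$, take $b_j=2^{j-k}$ and $d_p=2^{k-p}$. Row $p$ gives $d_pz_p\le1$, and the vector $z_p=2^{p-k-1}$ is feasible. Hence (4) holds, and the proof of case (d) applies unchanged. $\square$

Cumulative budgets thus admit an approximation scheme when $\Delta$ is polynomially bounded, but no constant ratio in general. Budgets that each omit a single item contain neither $I_3$ nor $T_3$, so they admit an approximation scheme for all values of the data.

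## 5. Conclusion

We have determined which closed classes of 0-1 constraint matrices admit a polynomial reduction of the robust problem to the nominal one, exactly or within a given constant. For budgeted instances, a constant ratio is achievable precisely when large identity submatrices are absent. The threshold is then 2 if the class includes all the window matrices $W_k$, and 1 otherwise.

The exponents in Theorem 3 come from Ramsey's theorem and are very large, so the general algorithm is not meant for practical use. It would be interesting to make them polynomial in $k$ and $1/\epsilon$, and to decide whether ratio exactly 2 is attainable in case (c). Our lower bounds concern general feasible sets and shortest paths, and other nominal problems may behave better. The classification for arbitrary non-negative coefficients remains open.

## References

[1] D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Math. Program. 98 (2003) 49–71.

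[2] M. Poss, Robust combinatorial optimization with knapsack uncertainty, Discrete Optim. 27 (2018) 88–102.

[3] M. Minoux, Solving some multistage robust decision problems with huge implicitly defined scenario trees, Algorithmic Oper. Res. 4 (2009) 1–18.

[4] K. Elbassioni, Approximation algorithms for cost-robust discrete minimization problems based on their LP-relaxations, Algorithmica 84 (2022) 3622–3654.

[5] M. Goerigk, S. Lendl, Robust combinatorial optimization with locally budgeted uncertainty, Open J. Math. Optim. 2 (2021).

[6] C. Buchheim, A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization, Discrete Appl. Math. 285 (2020) 591–593.

[7] J. Brakensiek, V. Guruswami, Redundancy is all you need, in: STOC, 2025, arXiv:2411.03451.

[8] S. Lovett, R. Meka, Y. Wang, Moonflowers and efficient code sparsification, arXiv:2605.08676 (2026).

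[9] D. Chakrabarty, C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, in: STOC, 2019.

[10] N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, P. Winkler, Dominating sets in k-majority tournaments, J. Combin. Theory Ser. B 96 (2006) 374–387.

[11] B. Gärtner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (2001) 569–590.

[12] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[13] V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264–280.

[14] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: STOC, 2014.

[15] J. Balogh, B. Bollobás, Unavoidable traces of set systems, Combinatorica 25 (2005) 633–643.

[16] B. Lin, Constant approximating k-clique is W[1]-hard, in: STOC, 2021.
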